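# Containing many infection fronts on a line: how much should a policy explore?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti proposed two test-and-isolate policies for a spread on a known network. RbEx tests the nodes of largest one-step reward, and REEr tests nodes with probability proportional to their rewards. We determine how far both are from optimal on a line, when rewards are computed from the exact posterior. The line carries $k$ infection fronts with known starting points, the transmission probability lies in $(0,1)$, and there is no latency or recovery. One error-free test per day is available after an unregulated delay $\ell=\lceil k^\theta\rceil$, where $\theta>1$ is fixed. The expected number of infections after testing begins is $\Theta(k^3+k^2\sqrt\ell)$ under RbEx, $\Theta(k^{5/2})$ under REEr, and $\Theta(k^2\log k)$ under the best policy. Our main result is a sharp threshold between the two rules. Testing in proportion to the $\alpha$-th power of the reward is order-optimal for every fixed finite $\alpha>1+2/\theta$, and loses a power of $k$ for $1\le\alpha<1+2/\theta$.

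## I. Introduction

A test on a contact network can remove a spreader, and it can also reveal where the spreaders are. Chen et al. [1] study the tension between these uses. They give each node a reward, the expected number of infections it is about to cause. Their policy RbEx maximizes the reward, and their policy REEr samples in proportion to it.

Their theoretical case for exploration is [1, Theorem 3]. It concerns a line with deterministic transmission, where the initial belief gives probability zero to the true source. Making one test in ten uniformly random then beats RbEx by an arbitrarily large factor. This leaves open whether exploration matters on the line when beliefs are correct, and it gives no guarantee for REEr. The observation in [1] that a longer unregulated delay favors exploration rests on simulations.

Other rigorous work on containment treats different controls. Hoffmann and Caramanis [2] show that noisy observations can greatly increase the budget needed to cure a network. Meister and Kleinberg [3] compare priority rules for a tracer who queries the children of known cases in a growing tree.

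The ingredients of our policies have precedents. Ha [4] raises the probabilities of Thompson sampling to a power and finds a range of powers with logarithmic regret in two-armed bandits. Rodriguez and Ludkovski [5] choose bisection queries by sampling from the posterior. Tracking moving targets by queries is studied in [6], [7]. Our question is how a rule that sees only rewards divides its tests among many moving targets, each of which must be hit exactly. We know of no earlier threshold of the kind proved here. The proofs use Rubin's continuous-time embedding of urns (see [8]) and an inequality of Bobkov, Marsiglietti and Melbourne [9].

**Our Contributions.** We consider a line with $k$ fronts, no latency or recovery, exact rewards, one test per day, and delay $\ell=\lceil k^\theta\rceil$ with $\theta>1$. The cost is the expected number of infections after testing begins.

- Every policy has cost $\Omega(k^2\log k)$.
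- RbEx has cost $\Theta(k^3+k^2\sqrt\ell)$, although it solves the one-step problem of [1] exactly. REEr has cost $\Theta(k^{5/2})$. Thus REEr beats RbEx by a power of $k$, and is itself a power of $k$ from optimal.
- Sampling in proportion to the $\alpha$-th power of the reward has a sharp threshold at $\alpha_c=1+2/\theta$. Every fixed finite exponent above it is order-optimal, and every exponent in $[1,\alpha_c)$ loses a power of $k$. In particular, cubing the rewards is order-optimal for every $\theta>1$.

## II. Modeling

We use the model of [1] without latency or recovery, as in its line examples. Each day, tests are performed first. An infected node tests positive and is isolated permanently, and a susceptible node tests negative. Then every infected, non-isolated node infects each susceptible neighbor independently with probability $\beta\in(0,1)$.

Let $k$ be even, $\ell=\lceil k^\theta\rceil$ and $T=2k\ell$. Take $k$ paths, called *branches*, each with nodes $0,\dots,T$. Join branches $2i-1$ and $2i$ by an edge between their nodes $0$. Join branches $2i$ and $2i+1$ by an edge between their nodes $T$. The result is a single line. Initially exactly the nodes $0$ are infected, and the policy knows this. The budget is $0$ before day $\ell$ and $1$ from day $\ell$ on.

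The branches do not interact before day $T$, so we may treat them as disjoint half-lines. The *front* of a branch is its last infected node. Front $j$ follows a free walk $X_j(t)\sim\mathrm{Bin}(t,\beta)$ until a test hits it exactly. It is *active* until then and *stopped* afterwards.

Let $C^\pi(t)$ be the cumulative infections under policy $\pi$. Since $\mathbb E C^\pi(\ell)=k+\beta k\ell$ for every policy, minimizing $\mathbb E C^\pi(T)$ is the same as minimizing

$$\Delta^\pi=\mathbb E[C^\pi(T)-C^\pi(\ell)].$$

The *belief* $\mu_j(x)$ is the probability, given all observations so far, that front $j$ is active and at $x$. We often drop the index $j$, and we use the following notation for an exponent $\alpha\ge1$.

| Notation | Definition |
|---|---|
| $a$, $h$, $w$ | mass $\sum_x\mu(x)$, height $\max_x\mu(x)$, width $a/h$ |
| $v$, $V$ | variance of $\mu/a$, and $V=av$ |
| $y$, $b$ | $y=\sum_x\mu(x)^\alpha$, and $b=(\alpha-1)/2$ |
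| $A(t)$ | $\sum_j a_j$ at the start of day $t$ |

Each active front causes $\beta$ infections per day in expectation, so

$$\Delta^\pi=\beta\sum_{t=\ell+1}^{T}\mathbb E A(t).\tag{1}$$

Rewards are those of [1, (4), (6), (9)], with expectations taken under the exact posterior.

**Lemma 1.** *Under any policy, the following hold.*

*(i) A test at a node $x$ in the support of $\mu$ is positive with probability $q=\mu([x,\infty))$, and the update is*

$$\mu\mapsto \mu 1_{>x}/q\ \ \text{(positive)},\qquad \mu\mapsto\mu 1_{<x}/(1-q)\ \ \text{(negative)}.\tag{2}$$

*Other tests leave $\mu$ unchanged. Each day of transmission convolves $\mu$ with $\mathrm{Ber}(\beta)$.*

*(ii) The belief is zero or log-concave. After $s\ge1$ days of transmission without a test on the branch, $h\le 1/w\le C/\sqrt s$.*

*(iii) Node $x$ of branch $j$ has reward $\beta\mu_j(x)$. Testing a node of largest reward solves the one-step problem [1, (8)].*

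The proof is in Appendix A. Throughout, $\alpha,\beta,\theta$ are fixed and $k\to\infty$. Constants $c,C>0$ may depend on these three parameters and may change from line to line.

## III. Exploitation and Exploration

With budget one, the policies are as follows. None of them tests when all rewards vanish.

- **RbEx** tests a maximizer of $\mu_j(x)$, with ties broken arbitrarily.
- **REEr** tests each node independently with probability $\mu_j(x)/A(t)$. As in [1], it meets the budget in expectation.
- **The power policy $\pi_\alpha$** tests one node, chosen with probability $\mu_j(x)^\alpha/Z$, where $Z=\sum_j y_j$.

Thus $\pi_1$ has the same marginal testing probabilities as REEr, and RbEx corresponds to $\alpha=\infty$.

### A. A Limit for All Policies

A genie that sees the fronts stops one per day, at cost $\Theta(k^2)$. Having to learn their positions costs more.

**Theorem 1.** *In the model of Section II, every policy with at most one test per day has $\Delta^\pi=\Omega(k^2\log k)$.*

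The proof, in Appendix B, is a decision-tree count.

### B. Necessity of Exploration

**Theorem 2.** *In the model of Section II, $\Delta^{\mathrm{RbEx}}=\Theta(k^3+k^2\sqrt\ell)$.*

*Roadmap of proof (Appendix C).* After a positive test at the mode, the new mode is at most two nodes further on. So RbEx scans a window of width $\sqrt t$ at bounded speed, where bisection would need about $\log t$ tests.

**Theorem 3.** *In the model of Section II, $\Delta^{\mathrm{REEr}}=\Theta(k^{5/2})$.*

*Roadmap of proof (Appendix D).* REEr does bisect, but it returns to a branch only every $k$ days or so. By then the front's position is again uncertain by $\sqrt k$. A test therefore stops a front with probability of order $1/\sqrt k$.

**Remark 1.** The lower bound in Theorem 3 also holds if REEr uses the product approximation [1, (5)] to the rewards, evaluated at the exact posterior marginals. This is proved in Appendix D.

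### C. The Critical Exponent

**Theorem 4.** *In the model of Section II, let $\alpha_c=1+2/\theta$.*

*(i) If $1\le\alpha<\alpha_c$, then $\Delta^{\pi_\alpha}=\Omega(k^{2+\varepsilon})$, where $\varepsilon=\min\{\frac{1-b\theta}{2},\frac{1-b}{2+b}\}>0$.*

*(ii) If $\alpha_c<\alpha<\infty$, then $\Delta^{\pi_\alpha}=\Theta(k^2\log k)$.*

*Roadmap of proof (Appendices D and E).* A front that has almost been located has weight $y$ of order $1$. The untouched branches have total weight about $k\ell^{-b}$. If $b\theta<1$, they draw the policy away before it can finish a search.

If $b\theta>1$, we must still show that half-finished searches do not delay one another. We embed the process in continuous time and show that the bursts of tests on different branches occur at well-spread times. Each search is then completed with little interruption.

For $1<\theta<3/2$, the gaps also appear in the total infections $\mathbb E C^\pi(T)$. These are $\Theta(k^3)$ under RbEx, $\Theta(k^{5/2})$ under REEr, and $(1+o(1))\beta k\ell$ under $\pi_3$.

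## IV. Conclusions and Future Work

On this line, exact beliefs make neither pure exploitation nor proportional exploration efficient. The same one-step rewards support an order-optimal policy once they are raised to a large enough finite power. The range of good powers extends towards REEr as the delay grows, which agrees with the simulations in [1].

The results are asymptotic, and we have not optimized constants. They do not cover $\alpha=\alpha_c$, delays $\ell\le k^{1+o(1)}$, larger budgets, latency or recovery. We do not determine the exact cost for $1<\alpha<\alpha_c$. Apart from Remark 1, we do not analyze the approximate rewards and truncated inference implemented in [1].

## Appendix A. Proof of Lemma 1 and the Effect of One Test

*Proof of Lemma 1.* Decisions depend only on past observations and independent randomness, so the posterior factorizes over branches. Let $z$ be the furthest isolated node of a branch, with $z=-1$ if there is none. A stopped front is at $z$. By induction, a nonzero $\mu$ is supported on an interval starting at $z+1$.

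A test outside this interval has a known result and does not affect the front. A test at $x$ inside it is positive exactly when the front is active and at least $x$. This gives (i).

Restriction to an interval and convolution preserve log-concavity [9, Corollary 4.3]. The largest atom of $\mathrm{Bin}(s,\beta)$ is at most $C/\sqrt s$. This gives (ii).

Only active fronts can transmit, and each susceptible node has at most one infected neighbor. So the set function in [1, (6)] is additive with terms $\beta\mu_j(x)$, which gives (iii). ∎

By [9, Theorem 1.1], a log-concave law on $\mathbb Z$ with variance $v$ and largest atom $1/w$ satisfies

$$v+\tfrac14\le w^2\le 1+12v.\tag{3}$$

Let $Q$ be the set of $x$ for which $\mu((-\infty,x])$ and $\mu([x,\infty))$ are both at least $a/4$. Then $\mu(Q)\ge a/2$, and Chebyshev's inequality gives $|Q|\le4\sqrt v+1\le5w$. By Hölder's inequality,

$$c\,a^\alpha w^{-2b}\le\sum_{x\in Q}\mu(x)^\alpha\le y\le a^\alpha w^{-2b}.\tag{4}$$

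For $P,R\ge1$, define the potentials

$$\Phi=a\sqrt P+a\log(1+v/P),\qquad\Psi=\Phi+\log(1+Ra).$$

When $\mu=0$, we set $V=\Phi=\Psi=0$.

**Lemma 2.** *No test increases $V$, $\Phi$ or $\Psi$ in expectation. One convolution increases $v$ and $V$ by at most $1$, and $\Phi$ by at most $a/P$. If the test location $\xi$ has law $\mu^\alpha/y$, then the values just after the test satisfy*

$$\mathbb EV'\le(1-c_0)V+C,\qquad\mathbb E\Phi'\le\Phi-c_0a,\qquad\mathbb E\Psi'\le\Psi-c_01_{\{a\ge1/R\}}.$$

*Here $c_0\in(0,1)$ and $C$ depend only on $\alpha$.*

*Proof.* A convolution fixes $a$ and adds $\beta(1-\beta)$ to $v$. For a test at any $\xi$, homogeneity gives

$$\mathbb E[a'\mid\xi]=a-\mu(\xi),\qquad\mathbb E[V'\mid\xi]=V(\mu1_{<\xi})+V(\mu1_{>\xi})\le V,$$

because $V(\mu)=\min_z\sum_x\mu(x)(x-z)^2$. Both potentials are concave and nondecreasing in $(a,V)$. Jensen's inequality gives the first claim.

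Now let $\xi$ have law $\mu^\alpha/y$. By (4), $\Pr(\xi\in Q)\ge c$. Applying (4) with exponents $\alpha$ and $\alpha+1$ gives $\mathbb E\mu(\xi)\ge ca/w$.

Suppose $w\ge8$ and $\xi\in Q$. Under $\mu/a$, the sets $\{x<\xi\}$ and $\{x\ge\xi\}$ each have probability at least $1/8$. The conditional law on the first has atoms at most $8/w$, so its mean is at most $\xi-w/16$. The variance decomposition and (3) give $\mathbb E[V'\mid\xi]\le(1-c)V$. If $w<8$, then $V\le64$. This proves the bound on $V'$.

By Jensen's inequality again,

$$\Phi-\mathbb E\Phi'\ge ca\Big(\frac{\sqrt P}{w}+1_{\{w\ge8\}}\frac{v}{P+v}\Big)\ge c'a.$$

This also settles $\Psi$ when $a\ge1/2$.

Let $1/R\le a<1/2$ and $U=(1+Ra')/(1+Ra)$. With probability at least $c$, we have $\xi\in Q$ and a negative result. Then $a-a'=q(1-a)/(1-q)\ge a/8$, so $U\le15/16$. Since $\mathbb EU\le1$ and $\log U\le U-1-c1_{\{U\le15/16\}}$, we get $\mathbb E\log U\le-c'$. ∎

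## Appendix B. Proof of Theorem 1

Let $n=\lfloor\frac14\log_2\ell\rfloor$. Fix a branch $j$, and condition on the policy's randomness and on the other free walks. The day and location of each test on branch $j$ are then determined by the earlier results on that branch. So its first $n$ tests lie in a fixed set of fewer than $2^n$ pairs $(t,x)$, all with $t\ge\ell$.

For each pair, $\Pr(X_j(t)=x)\le C/\sqrt\ell$. Hence these tests stop the front with probability at most $C2^n/\sqrt\ell=o(1)$. During the first $kn/4$ days of testing, at most $k/4$ branches receive more than $n$ tests. Thus $\mathbb EA(t)\ge k/2$ throughout this period, and (1) completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Step 1: Lower bound.** Suppose RbEx first tests a branch on day $t$. It tests a mode $x_0$ of $f=\mathrm{Bin}(t,\beta)$. Every other branch has height at most $f(x_0)$, and this remains true while that branch is untested.

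By the local and central limit theorems, we can choose $n=\lfloor c\sqrt t\rfloor$ such that

$$f\ge0.9f(x_0)\text{ on }[x_0,x_0+3n+1],\qquad f([x_0,\infty))\le0.6,\qquad f((x_0+2n,\infty))\ge\tfrac14.$$

We claim that, for $1\le i\le n$ and as long as the results are positive, the test on day $t+i$ is on this branch at a node $x_i\in\{x_{i-1}+1,x_{i-1}+2\}$.

Inductively, just after the positive test at $x_{i-1}$, the belief is strictly decreasing on its support, which starts at $x_{i-1}+1$. After convolution it is strictly decreasing on its support from $x_{i-1}+2$ on. So its modes lie in the stated set, and a positive test at a mode restores the inductive hypothesis.

To compare with the other branches, put $z=x_0+3n+1$. A free walk with $X(t+i)=z$ has $X(t)>x_0+2n$, so it is strictly ahead of all the tests so far. On day $t+i$ we therefore have

$$\mu(z)\ge\frac{\Pr(X(t+i)=z)}{0.6}\ge1.5f(x_0).$$

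This proves the claim.

With conditional probability at least $1/4$, we have $X(t)>x_0+2n$. In that case the next day $t'$ on which a new branch is tested satisfies $t'>t+n$, so $\sqrt{t'}\ge\sqrt t+c$. Apply this to the first $k/2$ branches tested and compare with a binomial variable. With probability at least $1/2$, half the branches remain untested until day $(\sqrt\ell+ck)^2\le T$. By (1), $\Delta^{\mathrm{RbEx}}\ge ck(k\sqrt\ell+k^2)$.

**Step 2: Upper bound.** Let $p_t=\mathbb EA(t)/k$, and suppose $p_t>0$. By Hoeffding's inequality, $X_j(t)$ lies within $\sqrt{t\log(4/p_t)}$ of $\beta t$ except with probability $p_t/2$. So some fixed pair $(j,x)$ has $\mathbb E\mu_j(x)\ge cp_t^{5/4}/\sqrt t$. Consequently,

$$k(p_t-p_{t+1})=\mathbb E\max_{j,x}\mu_j(x)\ge cp_t^{5/4}/\sqrt t.$$

By convexity, $p_{t+1}^{-1/4}-p_t^{-1/4}\ge c/(k\sqrt t)$. Hence $p_t\le(1+c(\sqrt t-\sqrt\ell)/k)^{-4}$ and $\sum_tp_t\le C(k\sqrt\ell+k^2)$. Now apply (1). ∎

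## Appendix D. Proofs of Theorem 3, Theorem 4(i) and Remark 1

**Step 1: Lower bounds.** We treat $\pi_\alpha$ and REEr together, with $\alpha=1$ for the latter. Consider days $\ell\le t\le\ell+n$, where $n\le k^{3/2}$ is chosen below.

Each $X_j(t)$ lies outside $W=[\beta t-2\sqrt t,\beta t+2\sqrt t]$ with probability at most $1/16$. By Hoeffding's inequality, more than $k/8$ of them do so with probability at most $e^{-ck}$. Apply Markov's inequality to the posterior probability of this event. It shows that $\sum_j\mu_j(W^c)\le k/4$, except with probability $8e^{-ck}$. If also $A(t)\ge k/2$, Hölder's inequality gives

$$Z\ge(k/4)^\alpha(5k\sqrt t)^{1-\alpha}\ge z:=ck(\ell+n)^{-b},$$

where we take $c\le1$.

Let $s_j$ be the number of days since branch $j$ was last tested, with $s_j=t$ if it is untested. For $s\le k$, the expected number of branches with $s_j=s$ is at most $1$, because at most one test is expected per day.

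By Lemma 1(ii) and $y_j\le1$, the conditional expected number of fronts stopped on day $t$ is

$$\frac1Z\sum_{j,x}\mu_j(x)^{\alpha+1}\le\sum_j\frac{h_jy_j}Z\le\frac C{\sqrt z}+\frac CZ\sum_{j:\,s_j\le z}s_j^{-1/2}.$$

Its expectation on the event $\{Z\ge z\}$ is at most $C/\sqrt z$, and it never exceeds $1$.

Stop on the first day $\nu$ with $A(\nu)<k/2$. Optional stopping gives

$$\tfrac k2\Pr(\nu\le\ell+n)\le Cn/\sqrt z+8ne^{-ck}.$$

Take $n=\lfloor c\min\{k^{3/2}\ell^{-b/2},k^{3/(2+b)}\}\rfloor$ with $c$ small. Then $\Pr(\nu\le\ell+n)\le1/2$, so (1) gives $\Delta\ge\beta kn/4$. This proves Theorem 4(i) and the lower bound in Theorem 3.

**Step 2: Product rewards.** With exact marginals, formula [1, (5)] gives rewards $\hat r_x\le2\beta$. For $x\in Q$, the term from neighbor $x+1$ gives

$$\hat r_x\ge\beta(1-\beta)\,\mu([x,\infty))\,\mu((-\infty,x])\ge ca^2.$$

Also $|Q|\ge\mu(Q)/h\ge w/2$. By Lemma 1(ii) and Cauchy–Schwarz, the total reward is at least

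$$c\sum_ja_j^2\sqrt{s_j}\ge cA(t)^2\Big/\sum_js_j^{-1/2}.$$

While $A(t)\ge k/2$, the expected number of fronts stopped in a day is therefore at most $(C/k)\,\mathbb E\sum_js_j^{-1/2}\le C/\sqrt k$. The stopping argument of Step 1 proves Remark 1.

**Step 3: Upper bound for REEr.** Reveal each day's tests in uniformly random order. By Jensen's inequality, node $(j,x)$ is selected and revealed first with probability at least $\mu_j(x)/(2A(t))$. Later tests do not increase $\sum_j\Phi_j$ in expectation. By Lemma 2 with $\alpha=1$, the expected daily change of this sum is at most

$$-\frac{c_0}2\sum_j\frac{a_j^2}{A(t)}+\frac{A(t)}P\le-\Big(\frac{c_0}{2k}-\frac1P\Big)A(t).$$

Take $P=4k/c_0$. The initial sum is $O(k(\sqrt k+\log\ell))$, so $\sum_t\mathbb EA(t)=O(k^{5/2})$. ∎

## Appendix E. Proof of Theorem 4(ii)

Theorem 1 gives the lower bound. For the upper bound, assume $b\theta>1$.

### Step 1: Preliminaries

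In continuous time, test node $(j,x)$ at rate $\mu_j(x)^\alpha$. After each test, apply (2) and let one day pass, so that all beliefs are convolved. The sequence of tests has the law of $\pi_\alpha$, and the beliefs remain posteriors. Below, *time* means this auxiliary time, and time $0$ is the start of day $\ell$. We write $\mathcal F_\tau$ for the past at time $\tau$.

A *gap* of a branch runs from just after one of its tests, or from time $0$, to just before its next test. During a gap its rate $y$ cannot increase, since convolution with a probability law contracts the $\alpha$-norm.

Set

$$L=\log k,\qquad\delta=\tfrac14(\theta\min\{b,1\}-1)>0,\qquad R=(kT)^{3\alpha},\qquad\rho_0=k^{2\delta b}.$$

Fix an integer $m$, independent of $k$, with $k^{\delta m}\ge R^2$ for all large $k$. For a constant $C_1$ chosen in Step 2, set

$$K=\lceil C_1L^2\rceil,\qquad P_0=(2m+1)(K+1),\qquad D(\lambda)=P_0+k^{-\delta}\lambda^{1/b}.$$

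Let $\sigma$ be the minimum of $R$ and the first time at which one of the following occurs.

- **(E1)** Some interval of length $\lambda$ contains more than $D(\lambda)$ tests in total.
- **(E2)** Some branch receives its $(K+1)$-th test.
- **(E3)** The integral of some $y_j$ over its current gap reaches $L^2$.

Up to $\sigma$, at most $k(K+1)$ days pass, so all beliefs are supported in $[0,T]$. Also, for large $k$,

$$\int_0^\sigma y_j\le(K+1)L^2\le L^5.\tag{5}$$

The probability that (E3) occurs at $\sigma$ is at most $k(K+1)e^{-L^2}\le1/(kT)$. We prove the same bound for (E2) in Step 2, and for (E1) in Steps 3–5.

### Step 2: Each branch receives few tests

Use $\Psi$ with $P=C_2P_0$. Consider a gap, cut off just before $\sigma$ if necessary, and let $a,v,y$ be the values at its end. If $a<L^{-2}$, then $\Psi$ increases over the gap by at most $a\log(1+T^2)=o(1)$.

Otherwise, the gap has length at most $L^2/y$. By (3) and (4), the number $n$ of days in it satisfies

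$$n\le D(L^2/y)\le P_0+Ck^{-\delta}(L^2a^{-\alpha})^{1/b}(1+v)\le P_0+o(1)(1+v).$$

The increase of $\Psi$ is then at most $-\log(1-n/(P+v))$. In both cases it is at most $c_0/2$, if $C_2$ is large in terms of $c_0$.

Each test with $a\ge1/R$ lowers $\Psi$ by at least $c_0$ in expectation. Tests with $a<1/R$ occur at rate at most $1/R$, so at most one is expected by time $R$. Since $0\le\Psi\le\sqrt P+CL$ up to $\sigma$, optional stopping gives, for every stopping time $\tau\le\sigma$,

$$\mathbb E[\text{number of tests on branch }j\text{ in }(\tau,\sigma]\mid\mathcal F_\tau]\le C(\sqrt P+L)\le C'\sqrt{C_1}\,L.\tag{6}$$

Here $C'$ does not depend on $C_1\ge1$. Applying Markov's inequality repeatedly, the branch receives more than $K$ tests by time $\sigma$ with probability at most $2^{-c\sqrt{C_1}L}$. Fix $C_1$ so that this is at most $1/(k^2T)$. This gives the bound for (E2).

### Step 3: One branch is rarely busy at a prescribed time

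Let $M=k^\kappa$ and $\eta=M^{-m}$, where $\kappa>0$ is a small constant. In this step, the exponent in $M^{O(1)}$ never depends on $\kappa$. Define $\chi$ by $\chi^b=\eta^{\alpha+2b}M^{-2}$. Let $n_0$ be the least integer with $(1-c_0)^{n_0}\eta^{-1/b}\le\chi$. Then $1/\chi$ and $2^{n_0}$ are $M^{O(1)}$.

Fix $\rho\ge\rho_0$, and put

$$\lambda=M\rho,\qquad u=\lambda^{1/b},\qquad g(d)=\min\{1,\rho/d\}.$$

Then $D(\lambda)\le2k^{-\delta}u$, which is $o(\chi u)$ for small $\kappa$. Also $g\ge1/M$ on $[0,\lambda]$.

Fix a branch and times $s<\tau\le s+\lambda$, and treat $s$ as the start of a gap. View the belief in a moving frame, which advances by $\lfloor\beta n\rfloor$ over the first $n$ days of each gap.

From time $s$ on, drive the branch by an independent unit-rate Poisson process $\Pi$ on $(s,\infty)\times\mathbb Z\times\{+,-\}\times[0,1]$. A point $(\tau',x,o,z)$ produces a test at $x$ with result $o$ if $z\le\mu(x)^\alpha q_o(x)$. Here $q_o(x)$ is the probability of that result in (2).

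The *frozen* belief $\bar\mu$ starts from $\mu(s)$ and follows the same rule with the same points, but is never convolved or shifted. Let $\bar y$ be its rate and $\bar S$ the time of its $n_0$-th test. Define

$$G=g(\tau-s)+1_{\{\bar S\le\tau\}}\,g(\tau-\bar S)+1_{\{\bar S>\tau\}}\min\{1,\rho\bar y(\tau)\}.$$

This variable depends only on $\mu(s)$ and $\Pi$.

**Lemma 3.** *For small enough $\kappa$, conditionally on $\mathcal F_s$:*

*(a) $\mathbb EG\le CL^2g(\tau-s)$.*

*(b) Except with probability $C\eta$, either $\sigma\le\tau$ or $\min\{1,\rho y(\tau)\}\le CL^5G$.*

The other branches enter the proof only by inserting days and through $\sigma$. The lemma therefore remains valid after conditioning on randomness independent of $\Pi$.

*Proof of (a).* Put $d=\tau-s$. As $G\le3$, we may assume $d>\rho$.

Given the frozen sequence of locations and results, the waiting times are fixed multiples of independent standard exponentials $E_i$. The time to the $n$-th test, when finite, is thus $\Gamma W$, where $\Gamma=\sum_{i\le n}E_i$ and $W$ depends only on the ratios $E_i/\Gamma$. These ratios are independent of $\Gamma$. Since $z^ne^{-z}/(n-1)!\le n$, this time has density at most $n/t$ at $t$.

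The second term of $G$ therefore has mean at most

$$\frac{2\rho}d+\frac{2n_0}d\int_0^{d/2}g\le\frac{CL^2\rho}d.$$

For the third term, use $\min\{1,z\}\le2(1-e^{-z})$. Its mean is at most twice the probability that one of the first $n_0$ frozen tests falls in $(\tau,\tau+\rho]$. That probability is at most $n_0^2\rho/d$. ∎

*Proof of (b).* We discard a bounded number of events of probability at most $\eta$.

If $\lambda y(s)\le\eta$, discard the event that the branch is tested in $(s,\tau]$. Then $\rho y(\tau)\le1/M\le G$. So assume $\lambda y(s)>\eta$. By (3) and (4), $V(s)\le\eta^{-1/b}u$.

Put $S=s$ if $V(s)\le\chi u$. Otherwise let $S$ be the time of the branch's $n_0$-th real test after $s$.

*Coupling up to $S$.* Suppose $V(s)>\chi u$, so that $h(s)\le(\chi u)^{-1/2}$. In either process, let $p_n$ be the product of the probabilities $q_o$ of the first $n$ results. Then $2^{-n}/p_n$ is a nonnegative supermartingale. Discarding two events, we have $p_n\ge p_*:=\eta2^{-n_0}$ for $n\le n_0$ in both processes. While these bounds hold, both heights are at most

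$$H:=h(s)/p_*\le M^{O(1)}u^{-1/2}.$$

While the processes accept the same points, consider $e=\|\mu-\bar\mu\|_1$. A common test multiplies $e$ by at most $2/q_o$, because $|q_o-\bar q_o|\le e$.

Shifting a unimodal sequence of height $h$ by $i$ changes it by at most $2h|i|$ in the $1$-norm. So $n$ days of a gap add at most

$$2H\,\mathbb E\big|\mathrm{Bin}(n,\beta)-\lfloor\beta n\rfloor\big|\le2H(\sqrt n+1)$$

to $e$. Before $\min\{S,\sigma,\tau\}$ we therefore have

$$e\le n_0\,2^{n_0}p_*^{-1}\cdot2H\big(\sqrt{D(\lambda)}+1\big)\le M^{O(1)}k^{-\delta/2}.$$

Points accepted by exactly one process arrive at rate

$$\sum_{x,o}\big|\mu(x)^\alpha q_o(x)-\bar\mu(x)^\alpha\bar q_o(x)\big|\le(\alpha+2)H^{2b}e\le M^{O(1)}k^{-\delta/2}/\lambda.$$

This sum also bounds $|y-\bar y|$. Fix $\kappa$ so small that it is at most $\eta/\lambda$, and discard the event that such a point arrives.

On $\{\sigma>\tau\}$ there are now two cases. Either $S=\bar S\le\tau$, or both times exceed $\tau$ and $\rho|y(\tau)-\bar y(\tau)|\le1/M$. The second case gives (b).

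It remains to prove, for either definition of $S$, that

$$\min\{1,\rho y(\tau)\}\le CL^5g(\tau-S)\qquad\text{on }\{S\le\tau<\sigma\}.\tag{7}$$

This is trivial if $\tau-S\le\rho$.

*The belief stays narrow after $S$.* Set $V$ to zero from time $\sigma$ on and after time $\tau$. Let $V_0=V(s)$, and let $V_n$ be the value after the $n$-th test following $s$, or zero if there is no such test. Lemma 2 gives

$$\mathbb EV_{n+1}\le(1-c_0)(\mathbb EV_n+D(\lambda))+C.$$

By the choice of $n_0$, we get $\mathbb EV(S)\le2\chi u$ in both cases. After $S$, the quantity $V+D(\lambda)-(\text{days since }S)$, set to zero in the same way, is a nonnegative supermartingale. Discarding one event, we have $V\le3\chi u/\eta$ on $[S,\tau]$.

While $a\ge\eta$ in this interval, (3) and (4) give

$$y\ge c\eta^\alpha(\chi u/\eta^2)^{-b}=cM/\rho>2L^5/\rho.$$

So if $S+\rho\le\tau<\sigma$, then by (5) the first time $S'\ge S$ with $a<\eta$ satisfies $S'\le S+\rho/2$.

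*The rate decays after $S'$.* By (2), a negative test replaces $1-a$ by $(1-a)/(1-q)$. Hence $(1-a)1_{\{\text{no positive test since }S'\}}$ is a martingale. A positive test after $S'$ therefore has probability at most $\eta$, and we discard this event.

From then on $a$ cannot increase, and $\mu/(1-a)$ is only truncated and convolved. So $y/(1-a)^\alpha$ cannot increase, and $y(\tau)\le2^\alpha y(\tau')$ for all $\tau'\in[S',\tau]$. By (5), $y(\tau)(\tau-S')\le2^\alpha L^5$. Since $\tau-S'\ge(\tau-S)/2$, this proves (7). ∎

### Step 4: Several branches are rarely busy together

**Lemma 4.** *For every set $J$ of $m$ branches, every $\tau\in[0,R]$ and every $\rho\ge\rho_0$,*

$$\Pr\big(\sigma>\tau,\text{ and every branch in }J\text{ is tested in }(\tau,\tau+\rho]\big)\le L^C(\rho\ell^{-b})^m.$$

*Proof.* Put

$$F_\rho(\tau)=1_{\{\sigma>\tau\}}\prod_{j\in J}\min\{1,\rho y_j(\tau)\}.$$

Rates cannot increase during gaps. So the first test on branch $j$ after a time $\tau_0$ can be generated by thinning a Poisson process $\mathcal T_j$ of rate $y_j(\tau_0)$. Given $\mathcal F_{\tau_0}$, these processes are independent. Taking $\tau_0=\tau$ shows that the probability in the lemma is at most $\mathbb EF_\rho(\tau)$.

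We claim that

$$\mathbb E[F_\rho(\tau)\mid\mathcal F_{\tau_0}]\le L^C\prod_{j\in J}\rho y_j(\tau_0)\qquad\text{if }0\le\tau-\tau_0\le M\rho,\tag{8}$$

$$\mathbb E[F_\rho(\tau)\mid\mathcal F_{\tau_0}]\le L^CM^{-m}F_{M\rho}(\tau_0)\qquad\text{if }\tau-\tau_0=M\rho.\tag{9}$$

For (8), say that branch $j$ *starts* at its first test after $\tau_0$. From then on, drive it by its own Poisson process $\Pi_j$, as in Step 3. Condition on all the $\mathcal T_j$. We sum over the set $J'\subseteq J$ of branches that start before $\tau$, and over their start times $s_j\in\mathcal T_j\cap(\tau_0,\tau)$. Each branch outside $J'$ contributes a factor at most $\rho y_j(\tau_0)$.

Fix $J'$ and $(s_j)$. Let $G_j$ be the variable of Step 3, multiplied by the indicator that branch $j$ starts at $s_j$. Suppose $j$ has the latest start time. Conditioning on $\mathcal F_{s_j}$ and on all $\Pi_i$ with $i\ne j$ fixes the other $G_i$ and leaves $\Pi_j$ independent. Lemma 3(a) and induction give

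$$\mathbb E\prod_{j\in J'}G_j\le\prod_{j\in J'}CL^2g(\tau-s_j).$$

The exceptional events of Lemma 3(b) have total probability at most $Cm\eta$, and $\eta=M^{-m}\le\prod_{j\in J'}g(\tau-s_j)$. Summing over $J'$ and $(s_j)$, the conditional expectation of $F_\rho(\tau)$ is at most

$$L^C\prod_{j\in J}\Big(\rho y_j(\tau_0)+\sum_{s\in\mathcal T_j\cap(\tau_0,\tau)}g(\tau-s)\Big).$$

The inner sums are independent, with means at most $(1+\log M)\rho y_j(\tau_0)$. This proves (8).

For (9), we may assume $\sigma>\tau_0$. Use the same argument, but let every branch with $M\rho\,y_j(\tau_0)\ge1$ start at $\tau_0$ itself. Its factor becomes $g(M\rho)=1/M$. This proves (9).

Now apply (9) repeatedly, replacing $(\rho,\tau)$ by $(M\rho,\tau-M\rho)$ while $\tau>M\rho$. There are at most $\log R/\log M=O(1)$ such steps. Finish with (8) at $\tau_0=0$, where $y_j(0)\le C\ell^{-b}$. The powers of $M$ cancel, and the lemma follows. ∎

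### Step 5: Conclusion

Consider the intervals $(\tau,\tau+\rho]$ with $\rho=2^i\rho_0\le4R$, $i\ge0$, and $\tau\in[0,R]$ a multiple of $\rho/2$. There are $O(R)$ of them. Let $Y$ be the number of branches tested in one such interval. Lemma 4 bounds the $m$-th factorial moment of $Y$ on $\{\sigma>\tau\}$, so

$$\Pr\big(\sigma>\tau,\ Y\ge2m+k^{1+\delta}\rho\ell^{-b}\big)\le L^C(2k^{-\delta})^m\le2^mL^CR^{-2}.$$

Also $Y\le k$. Hence, except with probability $1/(kT)$, all these intervals with $\tau<\sigma$ satisfy

$$Y\le2m+k^{1+\delta}\min\{1,\rho\ell^{-b}\}\le2m+k^{-3\delta}\rho^{1/b}.\tag{10}$$

The second inequality uses $\min\{1,\rho\ell^{-b}\}\le(\rho^{1/b}/\ell)^{\min\{b,1\}}$, together with $\rho\ge1$ and $\ell^{\min\{b,1\}}\ge k^{1+4\delta}$.

Any interval of length $\lambda$ in $(0,\sigma]$ lies in one of these intervals with $\tau<\sigma$ and $\rho\le\max\{4\lambda,\rho_0\}$. Each branch receives at most $K+1$ tests by time $\sigma$. Under (10), the interval therefore contains at most

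$$(K+1)\big(2m+1+Ck^{-3\delta}\lambda^{1/b}\big)\le D(\lambda)$$

tests, so (E1) does not occur at $\sigma$. Combining the three bounds gives $\Pr(\sigma<R)\le3/(kT)$.

On $\{\sigma=R\}$, (5) shows that every branch has $y\le L^5/R$ at some time up to $R$. Since $y\ge a^\alpha(T+1)^{1-\alpha}$, it then has $a\le1/(k^2T)$. At the first time that $a\le1/(k^2T)$, the front is active with conditional probability $a$. So all fronts are stopped by time $\sigma$, except with probability $4/(kT)$.

By (6), the expected total number of tests up to $\sigma$ is $O(kL)$. Each test takes one day, and each day brings at most $k$ infections. The exceptional event costs at most $kT$ infections. Therefore

$$\Delta^{\pi_\alpha}\le k\cdot O(kL)+4=O(k^2\log k).\qquad∎$$
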